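\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\E}{\mathbb E}
\newcommand{\h}{\mathbf h}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}
\title[The Cost of Ordered Bandwidth Sequences]{The Cost of Ordered Bandwidth Sequences for the Wolverton-Wagner Estimator}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A density can be estimated online by updating $M$ Wolverton-Wagner estimators and selecting one of them. We compare the resulting MISE with that of the best Parzen-Rosenblatt estimator, for bounded densities of Nikol'ski regularity $\beta$ and kernels satisfying a Fourier condition of order $\ell>\beta$. Among ordered systems of $M$ deterministic bandwidth sequences, we find the smallest worst-case growth exponent of the ratio of the two risks. It is attained by sequences $k^{-\gamma}$. If $\ell\le 2\beta+1$, unordered systems do no better. If $\ell>2\beta+1$, the exponent has a positive limit as $M\to\infty$, which can be as large as $1/8$, whereas sequences which cross each other achieve $(\log 4+o(1))/M$. The order $1/M$ is optimal.
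\end{abstract}
\maketitle
\tableofcontents

\section{Introduction}
Let $X_1,X_2,\dots$ be independent real random variables with common density $f$, and let $K$ be a kernel. A bandwidth $h>0$ gives the Parzen-Rosenblatt (PR) estimator, and a sequence $\h=(h_k)_{k\ge1}$ gives the Wolverton-Wagner (WW) estimator \cite{WW}:
\[
\widehat f_{n,h}(x):=\frac1n\sum_{k=1}^nK_h(X_k-x),\qquad
\widehat f_{n,\h}(x):=\frac1n\sum_{k=1}^nK_{h_k}(X_k-x),
\]
where $K_h:=K(\cdot/h)/h$. The second one can follow a decreasing bandwidth without going back to past observations.

Comte and Marie \cite{CM} take $h_k=k^{-\gamma}$ and choose $\gamma$ from the data, by extending the methods of Goldenshluger and Lepski \cite{GL} and of Lacour, Massart and Rivoirard \cite{LMR} (LMR). To keep the procedure online, they store a matrix with a fixed number $M$ of rows, one for each value of $\gamma$, and select a row after each observation. Their oracle inequalities compare the selected row with the best row. For PR estimators, it is known that data-driven rules can match the best bandwidth for every bounded density, see Stone \cite{Stone} and \cite{LMR}. This leaves a question: how far is the best row from the best PR estimator, and how much can be gained by choosing other rows?

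Earlier comparisons suggest that little is lost. When the bias is equivalent to a known power of the bandwidth, recursion costs a constant factor close to $1$, see Hall and Patil \cite{HP}, Mokkadem {\it et al.} \cite{MPS} and Kong and Xia \cite{KX}. Under fixed regularity, Yang and Yao \cite{YY} reduce this factor for functional data by keeping several candidate bandwidths. For unknown regularity, Gu and Lafferty \cite{GuL} obtain minimax rates in regression by mixing finitely many recursive estimators with bandwidths $ck^{-\gamma}$. The simulations of \cite{CM} also show comparable risks for WW and PR estimators. These works do not bound the ratio of the two risks for a density whose bias is not a power of the bandwidth.

We show that this ratio can grow like a power of $n$. Here is the mechanism, for a kernel of infinite order. Suppose that $f$ oscillates at frequency $n^{3/8}$, so that the best PR risk has order $n^{-5/8}$. If $\gamma\ge1/2$, the variance of the WW estimator is at least of order $n^{-1/2}$. If $\gamma\le1/2$, about $n^{3/4}$ early observations have been smoothed too much to show the oscillation, and the squared bias is at least of order $n^{-1/2}$. So every $\gamma$ loses a factor $n^{1/8}$.

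The cause is that the sequences are ordered, and not that they are powers of $k$. We work with bounded densities of regularity $\beta$ and kernels of order $\ell>\beta$, in the sense of Section \ref{setting}. In Section \ref{ordered}, we find for every $M$ the best loss exponent of a fixed ordered system of $M$ sequences. The procedure of \cite{CM} attains it on a suitable grid. This exponent tends to $0$ as $M\to\infty$ if and only if $\ell\le2\beta+1$. In Section \ref{crossing}, we construct $M$ crossing sequences with exponent at most $(\log4+o(1))/M$, and we prove that the order $1/M$ cannot be improved. Section \ref{conclusion} discusses the scope of these results, and Section \ref{proofs} contains the proofs.

\medskip\noindent\textbf{Notation.}
\begin{enumerate}
\item $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ are the norm and the inner product of $\mathbb L^2(\mathbb R)$, and $g^*(t):=\int e^{itx}g(x)dx$.
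\item For $\beta\ge0$, $\mathcal F_\beta$ is the set of bounded densities $f$ such that
\[
\int_{|t|>T}|f^*(t)|^2dt=O(T^{-2\beta})\quad\text{as }T\to\infty.
\]
For $\beta>0$ this is the Fourier form of Nikol'ski's condition, and $\mathcal F_0$ consists of all bounded densities.
\item We set $1/\infty=0$, $\infty\cdot0=0$, $1^\infty=1$ and $x^\infty=0$ for $0\le x<1$.
\item The constants $c,C>0$ do not depend on $n$ and may change from line to line.
\end{enumerate}

\section{Systems of Wolverton-Wagner estimators and their loss}\label{setting}
The following assumption is in force in the whole paper.

\begin{assumption}\label{kernel}
The kernel $K\in\mathbb L^1\cap\mathbb L^2$ is even and $\int K=1$. There exist $\ell\in(1,\infty]$ and $\mathfrak c\ge1$ such that $\psi:=1-K^*$ satisfies
\[
\mathfrak c^{-1}\varphi(t/\mathfrak c)\le\psi(t)\le\mathfrak c\,\varphi(\mathfrak ct)\quad\text{for all }t,
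\qquad\text{where }\varphi(t):=\min(1,|t|)^\ell.
\]
Moreover, $0\le\beta<\ell$.
\end{assumption}

\noindent\textbf{Example.} An even, square integrable density with finite variance has $\ell=2$. The Gaussian-type kernels $K_1,K_3,K_5,K_7$ of \cite{CM} satisfy $\psi(t)=(1-e^{-t^2/2})^{\ell/2}$ with $\ell=2,4,6,8$; thus $\ell$ exceeds by one the order as counted there. The de la Vall\'ee Poussin kernel has $\ell=\infty$.

\medskip
Our benchmark is the risk of the best PR estimator,
\[
R_n(f):=\inf_{h>0}\E\|\widehat f_{n,h}-f\|_2^2.
\]
A \emph{system} is a family of $M$ deterministic sequences $\h_j=(h_{j,k})_{k\ge1}$, $1\le j\le M$, with values in $(0,1]$. We call them its \emph{rows}. The system is \emph{ordered} if, for all $n$ large enough,
\[
\sum_{k=1}^n\frac1{h_{1,k}}\le\dots\le\sum_{k=1}^n\frac1{h_{M,k}}.
\]
This holds if $h_{1,k}\ge\dots\ge h_{M,k}$ for every $k$, which is what Assumption 3.1 of \cite{CM} requires when it is imposed at every sample size. After relabelling, it also holds for any finite set of sequences $\min(1,ck^{-\gamma})$.

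A \emph{selection rule} is any sequence of random indices $\widehat\jmath_n\in\{1,\dots,M\}$. Its \emph{loss exponent} at $f$ is
\[
\mathfrak e(f):=\limsup_{n\to\infty}\frac1{\log n}\log\frac{\E\|\widehat f_{n,\h_{\widehat\jmath_n}}-f\|_2^2}{R_n(f)}.
\]
In the lower bounds, the rule is allowed to know $f$. In the upper bounds, we use the LMR rule in the form given in \cite{CM}:
\begin{equation}\label{rule}
\widetilde\jmath_n\in\arg\min_{1\le j\le M}\left\{\|\widehat f_{n,\h_j}-\widehat f_{n,\h_M}\|_2^2+\frac2{n^2}\sum_{k=1}^n\langle K_{h_{j,k}},K_{h_{M,k}}\rangle\right\}.
\end{equation}
It needs only the $M$ current estimators and $M$ running sums.

\section{Ordered bandwidth sequences}\label{ordered}
\subsection{The best exponent with $M$ rows}
Set
\[
\gamma_-:=\frac1{2\ell+1},\qquad\gamma_+:=\frac1{2\beta+1},\qquad
\omega(\gamma):=\frac{(\ell\gamma-1)_+}{(2\ell+1)(1-\beta\gamma)},
\]
where $\omega(\gamma)$ means $\gamma/(2(1-\beta\gamma))$ if $\ell=\infty$, and
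\begin{equation}\label{D}
D(\gamma,\gamma'):=(1-\gamma_-)(\gamma'-\gamma)+\omega(\gamma)(1-2\beta\gamma-\gamma').
\end{equation}
The first term is the cost of a gap between two consecutive rows. The second is the cost of the early observations, and it remains when the gap closes.

A \emph{grid} is a vector $\boldsymbol\gamma$ such that $\gamma_-\le\gamma_1\le\dots\le\gamma_M\le\gamma_+$. We always complete it by $\gamma_{M+1}:=1-2\beta\gamma_M$, which is at least $\gamma_+$. Consider
\begin{equation}\label{A}
\mathcal A(\boldsymbol\gamma):=\max\{\gamma_1-\gamma_-,\,D(\gamma_1,\gamma_2),\dots,D(\gamma_M,\gamma_{M+1})\},\qquad
\alpha_M:=\min_{\boldsymbol\gamma}\mathcal A(\boldsymbol\gamma).
\end{equation}

\begin{proposition}\label{main}
Under Assumption \ref{kernel}, the following holds for every $M\ge1$.
\begin{enumerate}
\item For every ordered system of $M$ rows, there exists a continuous density $f\in\mathcal F_\beta$ such that $\mathfrak e(f)\ge\alpha_M$ for every selection rule.
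\item Let $\boldsymbol\gamma$ be a grid and $h_{j,k}=k^{-\gamma_j}$. For every $f\in\mathcal F_\beta$, there exists $C$ such that, for $n$ large enough,
\[
\E\|\widehat f_{n,\h_{\widetilde\jmath_n}}-f\|_2^2\le Cn^{\mathcal A(\boldsymbol\gamma)}(\log n)^2R_n(f).
\]
\end{enumerate}
Thus $\alpha_M$ is the minimum of $\sup_{f\in\mathcal F_\beta}\mathfrak e(f)$ over all ordered systems of $M$ rows and all selection rules.
\end{proposition}

\noindent The behaviour of $\alpha_M$ changes at $\ell=2\beta+1$.

\begin{proposition}\label{values}
Under Assumption \ref{kernel}:
\begin{enumerate}
\item We have
\[
\alpha_M\ge\underline\alpha_M:=\frac{(1-\gamma_-)(\gamma_+-\gamma_-)}{M+\gamma_+-\gamma_-},
\]
with equality if $\ell\le2\beta+1$.
\item If $\ell>2\beta+1$, then $\alpha_\infty\le\alpha_M\le\alpha_\infty+1/M$, where
\[
\alpha_\infty:=\frac{(\ell-2\beta-1)^2}{(2\ell+1)\big(\sqrt{\ell(\beta+1)}+\sqrt{(\ell-\beta)(2\beta+1)}\big)^2}>0.
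\]
For $\ell=\infty$, this means $\alpha_\infty=\frac12(\sqrt{\beta+1}+\sqrt{2\beta+1})^{-2}$.
\item If $\beta=0$ and $\ell=\infty$, then $\alpha_M=(1+t^2)/8$, where $t$ is the positive solution of $(M+1)\arctan(t/3)=2\arctan(1/t)$.
\end{enumerate}
\end{proposition}

\noindent\textbf{Example.} For the kernels listed in Section \ref{setting}, we get the following values.
\[
\begin{array}{c|ccccc}
\text{kernel}&K_1&K_3&K_5&K_7&\ell=\infty\\ \hline
\lim_M\alpha_M>0\text{ when}&\beta<1/2&\beta<3/2&\beta<5/2&\beta<7/2&\text{always}\\
\alpha_\infty\text{ for }\beta=0&1/40&1/16&25/312&49/544&1/8
\end{array}
\]

\subsection{The whole family $k^{-\gamma}$}
The theory in \cite{CM} allows the set of exponents to grow with $n$. This does not remove the loss. Let $\h(\gamma):=(k^{-\gamma})_{k\ge1}$ and
\[
Q_n(f):=\frac1{R_n(f)}\inf_{\gamma\in[0,1]}\E\|\widehat f_{n,\h(\gamma)}-f\|_2^2.
\]

\begin{proposition}\label{continuum}
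Under Assumption \ref{kernel}:
\begin{enumerate}
\item If $\ell<2\beta+1$, then $Q_n(f)=O(1)$ for every $f\in\mathcal F_\beta$.
\item If $\ell=2\beta+1$, then $\limsup_nQ_n(f)/(\log n)^{1/(2\ell+1)}$ is finite for every $f\in\mathcal F_\beta$, and positive for some $f\in\mathcal F_\beta$.
\item If $\ell>2\beta+1$, then $\limsup_n\log Q_n(f)/\log n\le\alpha_\infty$ for every $f\in\mathcal F_\beta$, with equality for some $f\in\mathcal F_\beta$.
\end{enumerate}
The lower bounds in (2) and (3) remain true, with the same densities, if the infimum in $Q_n(f)$ is replaced by the risk of any data-driven choice of $\gamma$ in a deterministic set $\Gamma_n\subset[0,1]$ of cardinality $n^{o(1)}$.
\end{proposition}

\noindent\textbf{Remark.} The last statement covers both selection methods of \cite{CM} on the set of about $\log n$ exponents proposed there. It is compatible with their minimax rates, because on our densities the best PR estimator is, at the relevant sample sizes, more accurate than the minimax rate of $\mathcal F_\beta$.

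\section{Crossing bandwidth sequences}\label{crossing}
We now drop the ordering. In the system below, a row keeps a constant bandwidth for a long time. When this bandwidth is no longer needed, the row moves to a bandwidth close to $1/n$ and stays there.

On a logarithmic scale, deciding which bandwidth to give up is the online checkpointing problem. The constant $\log4$, and the idea of thinning a geometric sequence by powers of two, come from the work on that problem of Bringmann {\it et al.} \cite{BDNS} and Bar-On {\it et al.} \cite{BarOn}. We prove the version that we need.

Fix $\delta\in(0,1/10)$, and let $q$ be the integer such that $\delta^{-1/2}\le2^q<2\delta^{-1/2}$. Set
\[
y_i:=e^{i\delta}\quad(i=0,1,\dots),\qquad\sigma(x,y):=\min(q,\lfloor\log_2(x/y)\rfloor).
\]
Say that the level $i$ is \emph{active} at time $n$ if, with $x=\log n$,
\[
\delta x\le y_i\le x\quad\text{and}\quad2^{\sigma(x,y_i)}\text{ divides }i.
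\]
The times at which $i$ is active form an interval, which starts at $\lceil e^{y_i}\rceil$ unless it is empty. Suppose that at most $M-1$ levels are active at any time. The rows $1,\dots,M-1$ start with bandwidth $1$. When a level $i$ becomes active, it is given to one of these rows which carries no active level. That row then uses the bandwidth $e^{-y_i}$ until it receives another level. The last row is $h_{M,k}:=1/k$.

All these sequences are deterministic and nonincreasing, and they do not depend on $K$ or $\beta$. The estimators are updated by the usual WW recursion and are never restarted.

\begin{proposition}\label{cross}
Under Assumption \ref{kernel}:
\begin{enumerate}
\item For every system of $M$ rows, ordered or not, there exists a continuous density $f\in\mathcal F_\beta$ such that $\mathfrak e(f)\ge\underline\alpha_M$ for every selection rule.
\item There exist numbers $\overline\alpha_M\sim(\log4)/M$ with the following property. For $M$ large enough and a suitable $\delta=\delta_M$, the above system is well defined, and for every bounded density $f$ there exists $C$ such that, for $n$ large enough,
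\[
\E\|\widehat f_{n,\h_{\widetilde\jmath_n}}-f\|_2^2\le Cn^{\overline\alpha_M}R_n(f).
\]
\end{enumerate}
\end{proposition}

\noindent\textbf{Remark.} If $\ell\le2\beta+1$, the procedure of \cite{CM} on an optimal grid therefore has the best exponent among all systems of $M$ rows. If $\ell>2\beta+1$, a large but fixed number of crossing rows has a smaller worst-case exponent than the whole family $k^{-\gamma}$, and than every ordered system of any size.

\medskip\noindent\textbf{Remark.} If $K^*\ge0$, as for $K_1,\dots,K_7$, the lower bounds of Propositions \ref{main} and \ref{cross} also hold for all data-driven convex combinations of the $M$ estimators, such as the exponential weights used in \cite{GuL}. It suffices to use part (2) of Lemma \ref{selection} instead of part (1) in the proofs.

\section{Concluding remarks}\label{conclusion}
The LMR rule is good enough for all our upper bounds: what limits the online WW estimator is the collection from which it selects. With kernels of high order, an ordered collection keeps minimax rates within reach but loses a power of $n$ on some densities.

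This loss is exhibited along a sparse sequence of sample sizes, and the exponents are small: $n^{49/544}<2$ at $n=1000$. So there is no conflict with the simulations of \cite{CM}. Our lower bounds do not cover algorithms which copy one row into another or smooth a row again. We have also treated each estimator as a function, leaving aside its discretization. Finally, for unordered systems we obtain the order of the best exponent but not, when $\ell>2\beta+1$, its constant. For $\beta=0$ and $\ell=\infty$, this exponent lies between $1/(M+1)$ and $(\log4+o(1))/M$.

\section{Proofs}\label{proofs}
\subsection{Reduction to bias and variance}
For sequences $\h,\h'$ with values in $(0,1]$, write $\widehat f_{n,\h}-f=B_n(\h)+\xi_n(\h)$, where $\xi_n(\h)$ is centered and
\[
B_n(\h):=\frac1n\sum_{k=1}^n(K_{h_k}\ast f-f).
\]
Set also
\[
P_n(\h,\h'):=\frac1{n^2}\sum_{k=1}^n\langle K_{h_k},K_{h'_k}\rangle,\qquad
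V_n(\h):=P_n(\h,\h)=\frac{\|K\|_2^2}{n^2}\sum_{k=1}^n\frac1{h_k},
\]
and $r_n(\h):=\|B_n(\h)\|_2^2+V_n(\h)$. Note that $V_n(\h)\ge\|K\|_2^2/n$. In this subsection, $C$ depends only on $K$ and $\|f\|_\infty$. Since $\|K_h\ast f\|_2^2\le\|K\|_1^2\|f\|_\infty$,
\begin{equation}\label{mise}
r_n(\h)-C/n\le\E\|\widehat f_{n,\h}-f\|_2^2\le r_n(\h).
\end{equation}
The next two lemmas are second moment versions of the decompositions used in \cite{LMR,CM}. They require no ordering.

\begin{lemma}\label{moments}
For every $g\in\mathbb L^2$,
\[
\E\langle\xi_n(\h),g\rangle^2\le\frac Cn\|g\|_2^2\quad\text{and}\quad
\E\big(\langle\xi_n(\h),\xi_n(\h')\rangle-P_n(\h,\h')\big)^2\le\frac CnV_n(\h).
\]
\end{lemma}

\begin{proof}
Let $\zeta_k:=K_{h_k}(X_k-\cdot)-K_{h_k}\ast f$, and define $\zeta'_k$ from $\h'$ in the same way. Then
\begin{equation}\label{weak}
\E\langle\zeta_k,g\rangle^2\le\|f\|_\infty\|K_{h_k}\ast g\|_2^2\le C\|g\|_2^2,
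\end{equation}
which gives the first bound. Next, $|\langle\zeta_k,\zeta'_k\rangle-\langle K_{h_k},K_{h'_k}\rangle|\le3\|K\|_1^2\|f\|_\infty$. For $k\ne l$, conditioning on $X_k$ and applying \eqref{weak} to $\zeta'_l$ gives $\E\langle\zeta_k,\zeta'_l\rangle^2\le C\E\|\zeta_k\|_2^2\le C/h_k$. These variables are orthogonal for distinct pairs $\{k,l\}$. So the second expectation is at most
\[
\frac C{n^2}+\frac C{n^4}\sum_{k\ne l}\frac1{h_k}\le\frac CnV_n(\h).\qedhere
\]
\end{proof}

\begin{lemma}\label{selection}
For any system of $M$ rows, set $F_j:=\widehat f_{n,\h_j}$ and $r_j:=r_n(\h_j)$.
\begin{enumerate}
\item $\E\min_j\|F_j-f\|_2^2\ge\frac12\min_jr_j-CM/n$.
\item If $K^*\ge0$, then $\E\min_w\|\sum_jw_jF_j-f\|_2^2\ge\frac1{2M}\min_jr_j-CM^3/n$, where $w$ ranges over the probability vectors.
\item $\E\|F_{\widetilde\jmath_n}-f\|_2^2\le C(\min_jr_j+\|B_n(\h_M)\|_2^2+M/n)$.
\end{enumerate}
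\end{lemma}

\begin{proof}
We abbreviate $B_j,\xi_j,V_j,P_{ij}$ in the same way. By Lemma \ref{moments},
\[
\langle F_i-f,F_j-f\rangle=\langle B_i,B_j\rangle+P_{ij}+Z_{ij},\qquad\E Z_{ij}^2\le C(r_i+r_j)/n.
\]
Let $W:=\sum_jZ_{jj}^2/r_j$. Then $\E W\le CM/n$ and $|Z_{jj}|\le(r_j+W)/2$, so
\begin{equation}\label{sandwich}
(r_j-W)/2\le\|F_j-f\|_2^2\le(3r_j+W)/2\quad\text{for all }j.
\end{equation}
This proves (1).

For (2), Plancherel's identity gives $\langle B_i,B_j\rangle\ge0$ because $\psi\ge0$, and $P_{ij}\ge0$ because $K^*\ge0$. Let $W':=\sum_{i,j}Z_{ij}^2/(r_i+r_j)$ and $z:=\sum_jw_j\sqrt{r_j}$. Then
\[
\Big\|\sum_jw_jF_j-f\Big\|_2^2\ge\sum_jw_j^2r_j-2z\sqrt{W'}\ge\frac{z^2}M-2z\sqrt{W'}\ge\frac{z^2}{2M}-2MW'.
\]
Moreover, $z^2\ge\min_jr_j$ and $\E W'\le CM^2/n$.

For (3), let $\rho_j:=\|B_j-B_M\|_2^2+V_j$. The criterion in \eqref{rule} equals $\rho_j+\|\xi_M\|_2^2+Y_j$, where
\[
Y_j:=2\langle B_j-B_M,\xi_j-\xi_M\rangle+(\|\xi_j\|_2^2-V_j)-2(\langle\xi_j,\xi_M\rangle-P_{jM}).
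\]
By Lemma \ref{moments}, $W'':=\sum_jY_j^2/\rho_j$ has expectation at most $CM/n$. Since $|Y_j|\le(\rho_j+W'')/2$, we get $\rho_{\widetilde\jmath_n}\le3\min_j\rho_j+2W''$. Conclude by \eqref{sandwich} and the inequalities $r_j\le2\rho_j+2\|B_M\|_2^2$ and $\rho_j\le2r_j+2\|B_M\|_2^2$.
\end{proof}

\subsection{Upper and lower bounds on the bias}
Set $b(h):=\|K_h\ast f-f\|_2$, so that $2\pi b(h)^2=\int\psi(ht)^2|f^*(t)|^2dt$, and
\[
u(\eta):=\gamma_-+(1-\gamma_-/\gamma_+)\eta.
\]
The function $u$ is increasing and maps $[0,\gamma_+]$ onto $[\gamma_-,\gamma_+]$. If $\ell=\infty$, then $u(\eta)=\eta$. Otherwise, its slope is $2(\ell-\beta)/(2\ell+1)$ and
\begin{equation}\label{balance}
(\ell-\beta)\eta-\ell u(\eta)=(u(\eta)-1)/2.
\end{equation}

\begin{lemma}\label{envelope}
Let $f\in\mathcal F_\beta$. There exist constants $c,C$ and $C_0\ge1$ such that, for each $n$ large enough, some $\eta\in[0,\gamma_+]$ satisfies $cn^{u(\eta)-1}\le R_n(f)\le Cn^{u(\eta)-1}$ and
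\begin{equation}\label{env}
b(h)\le CR_n(f)^{1/2}+Ch^\beta\min(1,Cn^\eta h)^{\ell-\beta}\quad\text{for all }h\in(0,1].
\end{equation}
Moreover, $b(h)\le CR_n(f)^{1/2}$ as soon as $1/h\ge C_0n^{u(\eta)}$.
\end{lemma}

\begin{proof}
The PR risk is $b(h)^2+v(h)/n$, where
\[
v(h)=\frac{\|K\|_2^2}h-\|K_h\ast f\|_2^2=\frac1{2\pi}\int K^*(ht)^2(1-|f^*(t)|^2)dt.
\]
Splitting the frequencies into dyadic intervals and using $\beta<\ell$ gives $b(h)\le Ch^\beta$ on $(0,1]$. Hence $R_n(f)\le Cn^{\gamma_+-1}$. Also $b(h)\to0$ as $h\to0$, so $R_n(f)\to0$.

By Assumption \ref{kernel}, $b$ is bounded away from $0$ on some half-line $[\bar h,\infty)$. The function $hv(h)$ is continuous and positive, with a positive limit at $0$, so $v(h)\ge c/h$ on $(0,\bar h]$. Thus, for $n$ large, there exists $h_\star\le\bar h$ such that
\[
b(h_\star)^2+1/(nh_\star)\le CR_n(f).
\]
If $\ell<\infty$, then $b(h_\star)\ge ch_\star^\ell$. So, in all cases, $R_n(f)\ge cn^{\gamma_--1}$. This gives $\eta$, and $1/h_\star\le Cn^{u(\eta)}$.

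If $\ell<\infty$, then $\psi(ht)\le C\max(1,h/h_\star)^\ell\psi(h_\star t)$, and therefore
\[
b(h)\le CR_n(f)^{1/2}\big(1+(hn^{u(\eta)})^\ell\big)\le CR_n(f)^{1/2}+Cn^{(\ell-\beta)\eta}h^\ell
\]
by \eqref{balance}. If $\ell=\infty$ and $h\le h_\star/\mathfrak c^2$, then $\psi(ht)\le\mathfrak c^2\psi(h_\star t)$ and $b(h)\le CR_n(f)^{1/2}$. Together with $b(h)\le Ch^\beta$, these bounds prove the remaining statements.
\end{proof}

The lower bounds use the classical device of a lacunary trigonometric series. Let $g$ be Fej\'er's density, for which $g^*(t)=(1-|t|)_+$.

\begin{lemma}\label{lacunary}
Suppose that $T_1\ge4$, $a_1\le1/2$ and, for all $p\ge1$,
\[
T_{p+1}\ge2T_p,\qquad0<a_{p+1}\le a_p/2,\qquad a_p\le T_p^{-\beta}.
\]
Then $f(x):=g(x)(1+\sum_pa_p\cos(T_px))$ is a continuous density in $\mathcal F_\beta$. With constants depending only on $K$ and $\beta$:
\begin{enumerate}
\item $\|B_n(\h)\|_2\ge c\,a_pn^{-1}\sum_{k=1}^n\varphi(cT_ph_k)$ for all $n$, $p$ and $\h$.
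\item If $T_p=n^\eta$ and $a_{p+1}\le1/n$, then $R_n(f)\le Cn^{u(\eta)-1}$.
\end{enumerate}
\end{lemma}

\begin{proof}
We have $0\le f\le2g$, and $f^*$ is the sum of $g^*$ and of the functions $\frac12a_pg^*(\cdot\pm T_p)$, whose supports are disjoint. So $\int f=f^*(0)=1$, and for $T\ge2$ the integral of $|f^*|^2$ over $\{|t|>T\}$ is at most $\sum_{T_p>T-1}a_p^2\le CT^{-2\beta}$.

On $[T_p-1,T_p+1]$, we have $\psi(ht)\ge\mathfrak c^{-1}\varphi(hT_p/(2\mathfrak c))$. Restricting Plancherel's identity to this interval gives (1).

For (2), suppose first that $\ell<\infty$. Then
\[
b(h)\le Ch^\ell\Big(1+\sum_{i\le p}a_iT_i^\ell\Big)+Ca_{p+1}\le Ch^\ell T_p^{\ell-\beta}+C/n.
\]
Take $h=n^{-u(\eta)}$ and use \eqref{balance}. If $\ell=\infty$, take $h=1/(4\mathfrak cT_p)$. Then $\psi(ht)=0$ for $|t|\le T_p+1$, so $b(h)\le C/n$, and the variance is at most $CT_p/n$.
\end{proof}

The next lemma builds one density on which each sequence of a family has either too large a variance or too large a bias.

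\begin{lemma}\label{trap}
Let $\gamma,\gamma'\in[0,1]$, $s\in[1/2,1]$ and $\eta\ge0$ satisfy
\begin{equation}\label{condition}
2s-1-2\beta\eta-2\ell(s\gamma-\eta)_+\ge\gamma'.
\end{equation}
Let $\mathcal H$ be a set of sequences. Suppose that, for every $\varepsilon>0$, there are arbitrarily large $n$ for which each $\h\in\mathcal H$ satisfies at least one of the conditions
\[
\mathrm{(V)}\quad\sum_{k=1}^n\frac1{h_k}\ge n^{1+\gamma'-\varepsilon},\qquad\qquad
\mathrm{(B)}\quad\sum_{k=1}^m\frac1{h_k}\le m^{1+\gamma}n^\varepsilon,\quad m:=\lceil n^s\rceil.
\]
Then there exist a continuous $f\in\mathcal F_\beta$ and integers $n_p\to\infty$ along which
\[
\inf_{\h\in\mathcal H}r_n(\h)\ge n^{\gamma'-1-o(1)}\quad\text{and}\quad R_n(f)\le n^{u(\eta)-1+o(1)}.
\]
If all the sequences satisfy $\mathrm{(V)}$ at these values of $n$, then \eqref{condition} is not needed and one can take $\eta=0$.
\end{lemma}

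\begin{proof}
Let $\varepsilon_p:=1/p$. Choose successively integers $n_p$ satisfying the hypothesis for $\varepsilon_p$, and set
\[
T_p:=n_p^{\eta+2\varepsilon_p},\qquad a_p:=T_p^{-\beta}n_p^{-\varepsilon_p}.
\]
Taking each $n_p$ large enough, we ensure the hypotheses of Lemma \ref{lacunary}, the inequality $a_{p+1}\le1/n_p$, and $cn_p^{\varepsilon_p}\ge4$, where $c$ is the constant of that lemma. Its part (2) gives the bound on $R_n(f)$.

Write $n=n_p$ and $\varepsilon=\varepsilon_p$. Under (V), we have $V_n(\h)\ge\|K\|_2^2n^{\gamma'-1-\varepsilon}$. Under (B), at least $m/2$ indices $k\le m$ satisfy $1/h_k\le2m^\gamma n^\varepsilon\le4n^{s\gamma+\varepsilon}$. For these indices, $cT_ph_k\ge n^{\eta-s\gamma}$. By Lemma \ref{lacunary}.(1) and \eqref{condition},
\[
\|B_n(\h)\|_2^2\ge\frac{c^2}4a_p^2\,n^{2s-2-2\ell(s\gamma-\eta)_+}\ge\frac{c^2}4n^{\gamma'-1-(4\beta+2)\varepsilon}.\qedhere
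\]
\end{proof}

Let us record two solutions of \eqref{condition}. Suppose that $\gamma_-\le\gamma\le\gamma_+$ and $\gamma\le\gamma'\le1-2\beta\gamma$, as is the case for consecutive points of a completed grid. Set
\[
s^\flat:=1,\quad\eta^\flat:=\gamma-\frac{1-2\beta\gamma-\gamma'}{2(\ell-\beta)},\qquad
s^\sharp:=\frac{1+\gamma'}{2(1-\beta\gamma)},\quad\eta^\sharp:=s^\sharp\gamma.
\]
Both pairs satisfy \eqref{condition}. We have $s^\sharp\in[1/2,1]$ and $\eta^\flat,\eta^\sharp\in[0,\gamma]$; for $\ell<\infty$, the inequality $\eta^\flat\ge0$ is $2\ell\gamma+\gamma'\ge1$.

Let $\eta_*(\gamma,\gamma')$ be $\eta^\flat$ if $\ell<\infty$ and $\ell\gamma\le1$, and $\eta^\sharp$ otherwise. The two formulas agree when $\ell\gamma=1$, so $\eta_*$ is increasing in $\gamma$. Substitution gives
\begin{equation}\label{identities}
\gamma'-u(\eta^\flat)=(1-\gamma_-)(\gamma'-\gamma),\qquad\gamma'-u(\eta_*(\gamma,\gamma'))=D(\gamma,\gamma'),
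\end{equation}
and, for $\gamma>0$ and $\mu:=\min(\ell,1/\gamma)$,
\begin{equation}\label{mu}
1-2\beta\gamma-2(\mu-\beta)(\gamma-\eta_*(\gamma,\gamma'))=\gamma'.
\end{equation}

Finally, let $\underline{\mathcal A}(\boldsymbol\gamma)$ be defined as in \eqref{A}, with the second term of \eqref{D} deleted. Since
\[
\gamma_+-\gamma_-=(\gamma_1-\gamma_-)+\sum_{i=1}^{M-1}(\gamma_{i+1}-\gamma_i)+\gamma_+(\gamma_{M+1}-\gamma_M),
\]
every grid satisfies
\begin{equation}\label{gaps}
\mathcal A(\boldsymbol\gamma)\ge\underline{\mathcal A}(\boldsymbol\gamma)\ge\underline\alpha_M>0.
\end{equation}

\subsection{Proof of Proposition \ref{main}}
\textbf{Step 1: lower bound.} For an ordered system, set
\[
\nu_j:=\limsup_{n\to\infty}\frac1{\log n}\log\Big(\frac1n\sum_{k=1}^n\frac1{h_{j,k}}\Big)\in[0,\infty].
\]
Then $\nu_1\le\dots\le\nu_M$. The projections $\gamma_j$ of the $\nu_j$ onto $[\gamma_-,\gamma_+]$ form a grid. Consider a term of \eqref{A} which is equal to $\mathcal A(\boldsymbol\gamma)$. By \eqref{gaps}, it is positive.

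If this term is $\gamma_1-\gamma_-$, then $\nu_1\ge\gamma_1$. For every $\varepsilon>0$, row $1$ satisfies (V) with $\gamma'=\gamma_1$ for infinitely many $n$. By the ordering, all rows satisfy it for the same large $n$. Apply Lemma \ref{trap} with $\eta=0$.

Suppose now that this term is $D(\gamma_i,\gamma_{i+1})$. Take $(\gamma,\gamma')=(\gamma_i,\gamma_{i+1})$, $\eta=\eta_*(\gamma,\gamma')$ and the corresponding $s$. Since $D(\gamma_+,\gamma_+)=0$, we have $\gamma_i<\gamma_+$, and so $\nu_i\le\gamma_i$. Hence the rows $1,\dots,i$ satisfy (B) for all large $n$. If $i<M$, then $\gamma_{i+1}>\gamma_-$ because $D(\gamma_-,\gamma_-)=0$, and so $\nu_{i+1}\ge\gamma_{i+1}$. Hence, by the ordering, the rows $i+1,\dots,M$ satisfy (V) simultaneously for infinitely many $n$. Lemma \ref{trap} applies again.

In both cases, $\gamma'-u(\eta)=\mathcal A(\boldsymbol\gamma)$, by \eqref{identities} in the second one. In particular $\gamma'>0$, so the remainder in Lemma \ref{selection}.(1) is negligible. Every rule therefore has risk at least $n^{\gamma'-1-o(1)}$ along $(n_p)$, and $\mathfrak e(f)\ge\mathcal A(\boldsymbol\gamma)\ge\alpha_M$.

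\medskip\noindent\textbf{Step 2: bias of a power sequence.} Let $f\in\mathcal F_\beta$, and let $\eta$ be given by Lemma \ref{envelope}. For $\gamma\in[\gamma_-,\gamma_+]$, we have $V_n(\h(\gamma))\le Cn^{\gamma-1}$ and, by \eqref{env},
\begin{equation}\label{S}
\begin{gathered}
\|B_n(\h(\gamma))\|_2\le CR_n(f)^{1/2}+CS(\gamma),\\
S(\gamma):=\frac1n\sum_{k=1}^nk^{-\beta\gamma}\min(1,Cn^\eta k^{-\gamma})^{\ell-\beta}.
\end{gathered}
\end{equation}
The function $S$ is nonincreasing. Since $\beta\gamma<1/2$,
\begin{equation}\label{S1}
nS(\gamma)^2\le Cn^{1-2\beta\gamma}.
\end{equation}
If $\gamma>0$, then $\mu=\min(\ell,1/\gamma)$ satisfies $\beta<\mu\le\ell$ and $\mu\gamma\le1$. Using $\min(1,z)^{\ell-\beta}\le z^{\mu-\beta}$ and $\sum_{k\le n}k^{-\mu\gamma}\le n^{1-\mu\gamma}(1+\log n)$, we get
\begin{equation}\label{S2}
nS(\gamma)^2\le Cn^{1-2\beta\gamma-2(\mu-\beta)(\gamma-\eta)}(\log n)^2.
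\end{equation}

\medskip\noindent\textbf{Step 3: choice of a row.} Write $\mathcal A=\mathcal A(\boldsymbol\gamma)$, $\eta_0:=0$ and $\eta_i:=\eta_*(\gamma_i,\gamma_{i+1})$. By \eqref{identities},
\[
\gamma_{i+1}\le\mathcal A+u(\eta_i)\quad\text{for }0\le i\le M.
\]
We claim that some $i\in\{1,\dots,M\}$ satisfies
\begin{equation}\label{claim}
n^{\gamma_i}+nS(\gamma_i)^2\le Cn^{\mathcal A+u(\eta)}(\log n)^2.
\end{equation}
If $\eta\ge\eta_M$, then $\gamma_M\le1-2\beta\gamma_M=\gamma_{M+1}\le\mathcal A+u(\eta)$, and $i=M$ works by \eqref{S1}.

Otherwise, let $i$ be the first index such that $\eta<\eta_i$. Then $\gamma_i\ge\eta_i>0$ and $\gamma_i\le\mathcal A+u(\eta_{i-1})\le\mathcal A+u(\eta)$. By \eqref{mu}, the exponent in \eqref{S2} at $\gamma=\gamma_i$ equals $\gamma_{i+1}-2(\mu-\beta)(\eta_i-\eta)$. The number $2(\mu-\beta)$ is at least the slope of $u$: this is clear if $\mu=\ell$, and $\mu-\beta\ge1$ if $\mu=1/\gamma_i$. So this exponent is at most $\gamma_{i+1}-u(\eta_i)+u(\eta)\le\mathcal A+u(\eta)$, which proves \eqref{claim}.

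Since $S(\gamma_M)\le S(\gamma_i)$, both $r_n(\h_i)$ and $\|B_n(\h_M)\|_2^2$ are at most $Cn^{\mathcal A}(\log n)^2R_n(f)$. As $R_n(f)\ge c/n$, Lemma \ref{selection}.(3) ends the proof. \qed

\subsection{Proof of Proposition \ref{values}}
(1) The inequality is \eqref{gaps}. If $\ell\le2\beta+1$, then $\omega=0$ on $[\gamma_-,\gamma_+]$. The grid $\gamma_i=\gamma_-+\underline\alpha_M+(i-1)\underline\alpha_M/(1-\gamma_-)$, $1\le i\le M$, then makes all the terms of \eqref{A} equal to $\underline\alpha_M$.

\medskip\noindent(2) Let $\gamma^\circ$ maximize $D(\gamma,\gamma)=\omega(\gamma)(1-(2\beta+1)\gamma)$ on $[\gamma_-,\gamma_+]$. We first check that $D(\gamma^\circ,\gamma^\circ)=\alpha_\infty$. For $\ell<\infty$ and $1/\ell<\gamma<\gamma_+$, put $x:=\ell\gamma-1$, $y:=1-(2\beta+1)\gamma$ and $d:=\ell-2\beta-1$. Then $(2\beta+1)x+\ell y=d$ and
\[
\frac d{(2\ell+1)D(\gamma,\gamma)}=\frac{\ell-\beta}x+\frac{\beta+1}y.
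\]
By the Cauchy-Schwarz inequality and its equality case, the minimum of the right-hand side is $\big(\sqrt{(\ell-\beta)(2\beta+1)}+\sqrt{\ell(\beta+1)}\big)^2/d$, as required. The case $\ell=\infty$ follows since $\omega$ converges uniformly on $[0,\gamma_+]$ as $\ell\to\infty$.

The function $D$ is decreasing in $\gamma$ by \eqref{identities}. Its slope in $\gamma'$ is $1-\gamma_--\omega(\gamma)$, which lies in $(0,1]$ because $\gamma_-<1/3$ and $\omega\le1/2$. Take any grid. If $\gamma^\circ\le\gamma_1$, then $\gamma_1-\gamma_-\ge\gamma^\circ-u(\eta_*(\gamma^\circ,\gamma^\circ))=\alpha_\infty$. Otherwise $\gamma_i<\gamma^\circ\le\gamma_{i+1}$ for some $i\le M$, and
\[
D(\gamma_i,\gamma_{i+1})\ge D(\gamma_i,\gamma^\circ)\ge D(\gamma^\circ,\gamma^\circ)=\alpha_\infty.
\]
Conversely, the grid $\gamma_i=\gamma_-+i(\gamma_+-\gamma_-)/M$, $1\le i\le M$, has $\gamma_{M+1}=\gamma_M$ and gaps at most $1/M$. So it satisfies $\mathcal A(\boldsymbol\gamma)\le\alpha_\infty+1/M$.

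\medskip\noindent(3) Here $D(\gamma,\gamma')=\gamma'-\gamma(1+\gamma')/2$ and $\gamma_{M+1}=1$. With $\gamma_0:=0$, the terms of \eqref{A} are the $D(\gamma_i,\gamma_{i+1})$, $0\le i\le M$. In the variables $z=2\gamma-1$ and $z'=2\gamma'-1$, the equation $D(\gamma,\gamma')=(1+t^2)/8$ reads $z=(3z'-t^2)/(3+z')$. By the subtraction formula for the tangent, it holds for consecutive points of
\[
\gamma_i:=\frac12+\frac t2\tan\Big(\Big(i-\frac{M+1}2\Big)\arctan\frac t3\Big),\qquad0\le i\le M+1.
\]
The definition of $t$ gives $\gamma_0=0$ and $\gamma_{M+1}=1$. If another grid $\boldsymbol\gamma'$ had all its terms smaller than $(1+t^2)/8$, the monotonicity of $D$ would give $\gamma'_i<\gamma_i$ for $i=1,\dots,M+1$ by induction. This contradicts $\gamma'_{M+1}=1$. \qed

\subsection{Proof of Proposition \ref{continuum}}
By \eqref{mise}, we may work with $r_n(\h(\gamma))$. Our lower bounds on this quantity exceed $n^{c-1}$ for some $c>0$, so the statement on $\Gamma_n$ will follow from Lemma \ref{selection}.(1). In the upper bounds, $\eta$ is given by Lemma \ref{envelope}. We write $u=u(\eta)$.

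\medskip\noindent(1) Take $\gamma=u$. Since $\ell\gamma\le\ell\gamma_+<1$, \eqref{S} and \eqref{balance} give
\[
S(\gamma)\le Cn^{(\ell-\beta)\eta-1}\sum_{k=1}^nk^{-\ell\gamma}\le Cn^{(u-1)/2}.
\]
Hence $r_n(\h(\gamma))\le CR_n(f)$.

\medskip\noindent(2) Now $\gamma_+=1/\ell$ and $\beta>0$. Put $L:=\log n$, $t_n:=(\log L)/(2\ell+1)$, and define $d\ge0$ by $u=\gamma_+-d/L$. Then $\eta=\gamma_+-\frac{2\ell+1}{\ell+1}d/L$. For $0\le t\le d/2$, consider $\gamma:=u+t/L$ and $k_0:=n^{\eta/\gamma}$. We have
\begin{equation}\label{critical}
\begin{gathered}
n^{(\ell-\beta)\eta-\ell\gamma}=n^{(u-1)/2}e^{-\ell t},\qquad1-\ell\gamma=\ell(d-t)/L,\\
cd\le\log(n/k_0)\le Cd.
\end{gathered}
\end{equation}

For the upper bound, we estimate $S(\gamma)$ in two ways. The computation of (1) gives $S(\gamma)\le Cn^{(\ell-\beta)\eta-\ell\gamma}/(1-\ell\gamma)$. Splitting the sum at $k_0$ gives
\[
nS(\gamma)\le Cn^{(\ell-\beta)\eta}\Big(k_0^{1-\ell\gamma}+\sum_{k_0<k\le n}k^{-\ell\gamma}\Big)\le Cn^{(\ell-\beta)\eta+1-\ell\gamma}(1+d).
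\]
Therefore
\[
S(\gamma)\le Cn^{(u-1)/2}e^{-\ell t}\min(1+d,L/d).
\]
Take $t=\min(d/2,t_n)$. If $t=d/2$, then $S(\gamma)^2\le Cn^{u-1}$. If $t=t_n$, then $S(\gamma)^2\le Cn^{u-1}Le^{-2\ell t_n}=Cn^{u-1}e^{t_n}$. The variance is at most $Cn^{u-1}e^{t_n}$ in both cases, so $Q_n(f)\le Ce^{t_n}$.

For the lower bound, let $u$ and $\eta$ be the functions of $n$ obtained by taking $d=\sqrt L$, and let $t=t_n$. Choose $n_p$ increasing so fast that Lemma \ref{lacunary} applies to $T_p=n_p^\eta$ and $a_p=T_p^{-\beta}$, with $a_{p+1}\le1/n_p$. At $n=n_p$, we have $R_n(f)\le Cn^{u-1}$. If $\gamma'\ge\gamma$, then $V_n(\h(\gamma'))\ge cn^{u-1}e^{t_n}$. If $\gamma'\le\gamma$, Lemma \ref{lacunary}.(1) gives
\[
\|B_n(\h(\gamma'))\|_2\ge cn^{(\ell-\beta)\eta-1}\sum_{k_0\le k\le n}k^{-\ell\gamma}.
\]
By \eqref{critical}, $(1-\ell\gamma)\log(n/k_0)\le C$. So each term of this sum is at least $cn^{1-\ell\gamma}/k$, and
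\[
\|B_n(\h(\gamma'))\|_2^2\ge cn^{u-1}Le^{-2\ell t_n}=cn^{u-1}e^{t_n}.
\]

\medskip\noindent(3) By Proposition \ref{main}.(2), Lemma \ref{selection}.(1) and \eqref{mise}, the upper limit is at most $\alpha_M$ for every $M$, and hence at most $\alpha_\infty$. For the lower bound, apply Lemma \ref{trap} to the set of all power sequences, with $\gamma=\gamma'=\gamma^\circ$, $\eta=\eta_*(\gamma^\circ,\gamma^\circ)$ and the corresponding $s$. For $n$ large, all exponents above $\gamma^\circ$ satisfy (V) and all the others satisfy (B). Finally, $\gamma^\circ-u(\eta)=\alpha_\infty$. \qed

\subsection{Proof of Proposition \ref{cross}}
\textbf{Step 1: lower bound.} Choose a subsequence along which, for every $j$, the quantity $\log(n^{-1}\sum_{k\le n}1/h_{j,k})/\log n$ converges to some $\nu_j\in[0,\infty]$. Relabel the rows so that $\nu_1\le\dots\le\nu_M$, and let $\gamma_j$ be the projection of $\nu_j$ onto $[\gamma_-,\gamma_+]$. By \eqref{gaps}, some term of $\underline{\mathcal A}(\boldsymbol\gamma)$ is at least $\underline\alpha_M$.

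If it is $\gamma_1-\gamma_-$, all rows satisfy (V) with $\gamma'=\gamma_1$ far enough along the subsequence, and we apply Lemma \ref{trap} with $\eta=0$. If it is $(1-\gamma_-)(\gamma_{i+1}-\gamma_i)$, then $\gamma_i<\gamma_{i+1}$. Hence $\nu_i\le\gamma_i$ and, when $i<M$, $\nu_{i+1}\ge\gamma_{i+1}$. Take $(\gamma,\gamma')=(\gamma_i,\gamma_{i+1})$ and $(s,\eta)=(1,\eta^\flat)$. Far enough along the subsequence, the rows $j\le i$ satisfy (B), in which now $m=n$, and the other rows satisfy (V). In both cases, Lemmas \ref{trap} and \ref{selection}.(1), together with \eqref{identities}, give $\mathfrak e(f)\ge\gamma'-u(\eta)\ge\underline\alpha_M$.

\medskip\noindent\textbf{Step 2: number of active levels.} Let $x=\log n$. For $s<q$, the levels with $\sigma(x,y_i)=s$ lie in an interval of length $(\log2)/\delta$, and the active ones are multiples of $2^s$. The active levels with $\sigma(x,y_i)=q$ are multiples of $2^q$ in an interval of length $\log(1/\delta)/\delta$. So the number of active levels is at most
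\[
N(\delta):=\frac{\log4}\delta+\frac{\log(1/\delta)}{\sqrt\delta}+q+1.
\]
Since $\delta N(\delta)\to\log4$ as $\delta\to0$, we can choose $\delta=\delta_M\sim(\log4)/M$ with $N(\delta)\le M-1$. Set $\overline\alpha_M:=\delta e^{2^q\delta}$, which is also equivalent to $(\log4)/M$.

\medskip\noindent\textbf{Step 3: choice of a row.} Apply Lemma \ref{envelope} with $\beta=0$. Write $R=R_n(f)$, $u=u(\eta)$ and $y^\circ:=\log(C_0n^u)\ge0$. Thus $b(h)\le C\sqrt R$ for $h\le e^{-y^\circ}$, and $b(h)\le C$ for all $h$. For the last row, this gives
\begin{equation}\label{last}
\|B_n(\h_M)\|_2\le C\sqrt R+Ce^{y^\circ}/n\le C\sqrt R.
\end{equation}
Let us show that
\begin{equation}\label{goodrow}
\min_jr_n(\h_j)\le Cn^{\overline\alpha_M}R.
\end{equation}
If $y^\circ>(1-\overline\alpha_M)x$, then $n^{\overline\alpha_M}R\ge c$, while $r_n(\h_M)\le C$.

Otherwise, let $y:=\max(y^\circ,\delta x)$ and $s:=\sigma(x,y)$, so that $2^sy\le x$. Let $i$ be the smallest multiple of $2^s$ such that $y_i\ge y$. For $n$ large we have $y>1$, so $i>0$ and $y_i\le ye^{2^s\delta}$. If $y=y^\circ$, then
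\[
y_i-y^\circ\le y\,2^s\delta e^{2^s\delta}\le\overline\alpha_Mx.
\]
If $y=\delta x$, then $y_i\le\overline\alpha_Mx$. In both cases,
\[
\max(y^\circ,\delta x)\le y_i\le y^\circ+\overline\alpha_Mx\le x.
\]
As $\sigma(x,y_i)\le s$, the level $i$ is active at time $n$.

Let $\h_j$ be the row which carries it, and $H:=e^{-y_i}$. This row satisfies $h_{j,k}\ge H$ for all $k\le n$, and $h_{j,k}=H$ for $1/H\le k\le n$. Hence
\[
V_n(\h_j)\le\frac C{nH}\quad\text{and}\quad\|B_n(\h_j)\|_2\le b(H)+\frac C{nH}\le C\sqrt R+\frac C{nH}.
\]
Since $1/(nH)\le\min(1,Cn^{\overline\alpha_M}R)$, this proves \eqref{goodrow}. The result follows from \eqref{last}, \eqref{goodrow}, Lemma \ref{selection}.(3) and $R\ge c/n$. \qed

\begin{thebibliography}{99}
\bibitem{BarOn} A. Bar-On, I. Dinur, O. Dunkelman, R. Hod, N. Keller, E. Ronen and A. Shamir. \textit{Optimal Backup Strategies Against Cyber Attacks.} arXiv:1704.02659. Published as \textit{Tight Bounds on Online Checkpointing Algorithms}, ICALP 2018.
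\bibitem{BDNS} K. Bringmann, B. Doerr, A. Neumann and J. Sliacan. \textit{Online Checkpointing with Improved Worst-Case Guarantees.} ICALP 2013.
\bibitem{CM} F. Comte and N. Marie. \textit{Bandwidth Selection for the Wolverton-Wagner Estimator.} arXiv:1902.00734, 2019.
\bibitem{GL} A. Goldenshluger and O. Lepski. \textit{Bandwidth Selection in Kernel Density Estimation: Oracle Inequalities and Adaptive Minimax Optimality.} Ann. Statist. 39, 1608--1632, 2011.
\bibitem{GuL} H. Gu and J. Lafferty. \textit{Sequential Nonparametric Regression.} ICML 2012. arXiv:1206.6408.
\bibitem{HP} P. Hall and P. Patil. \textit{On the Efficiency of On-Line Density Estimators.} IEEE Trans. Inform. Theory 40, 1504--1512, 1994.
\bibitem{KX} E. Kong and Y. Xia. \textit{On the Efficiency of Online Approach to Nonparametric Smoothing of Big Data.} Statist. Sinica 29, 185--201, 2019.
\bibitem{LMR} C. Lacour, P. Massart and V. Rivoirard. \textit{Estimator Selection: a New Method with Applications to Kernel Density Estimation.} Sankhya A 79, 298--335, 2017.
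\bibitem{MPS} A. Mokkadem, M. Pelletier and Y. Slaoui. \textit{The Stochastic Approximation Method for the Estimation of a Multivariate Probability Density.} J. Statist. Plann. Inference 139, 2459--2478, 2009.
\bibitem{Stone} C. J. Stone. \textit{An Asymptotically Optimal Window Selection Rule for Kernel Density Estimates.} Ann. Statist. 12, 1285--1297, 1984.
\bibitem{WW} C. T. Wolverton and T. J. Wagner. \textit{Asymptotically Optimal Discriminant Functions for Pattern Classification.} IEEE Trans. Inform. Theory 15, 258--265, 1969.
\bibitem{YY} Y. Yang and F. Yao. \textit{Online Estimation for Functional Data.} arXiv:2111.02750, 2021.
\end{thebibliography}
\end{document}
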